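# The number of pivot steps saved by projection in the complementarity problem with lower and upper bounds

Claude

*Autonomous unpublished manuscript*

A variable dimension algorithm can solve a complementarity problem on a box in $R^n$ in two ways. It can be applied to an equivalent zero point problem, or it can be modified so that an expanding polytope is intersected with the box. Van der Laan and Talman showed that the modification saves pivot steps for the $2n$-ray algorithm, and suggested that it does so for the other algorithms. We prove that if the modified $2n$-ray algorithm starts on a $k$-dimensional face and follows a nondegenerate path of $S$ steps, then the saving is at most $(n-k)(2S-1)$. This bound is attained whenever $1\le k<n$ and $S>k$. For $n\ge4$ and every expanding polytope whose vertices are not all on the coordinate axes, the two step counts are not polynomially related. On a strictly convex quadratic problem, solved without a triangulation, either version can take at most $n+2$ steps while the other takes at least $2^{n-3}$. The starting point can be taken inside the box, except for the $2^n$-ray algorithm, where it lies outside.

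*Key words:* Variable dimension algorithm, complementarity problem, normal map, pivot steps, lower bound.

## 1. Introduction

Let $C=\{x\in R^n\mid a\le x\le b\}$ be a bounded box with $a<b$, and let $f:C\to R^n$ be continuous. The complementarity problem with lower and upper bounds asks for a stationary point of $f$ on $C$, that is, an $x\in C$ with $f(x)^T(y-x)\ge0$ for all $y\in C$. With $p$ the projection on $C$, its solutions are the projections of the zeros of

$$g(z)=f(p(z))+z-p(z),\tag{1.1}$$

see Kojima and Saigal [7]. The function $g$ is the normal map of Robinson [15]. Equivalences between complementary pivoting and path following for piecewise linear equations go back to Eaves and Lemke [4], and Cao and Ferris [2] pivot on the normal map itself.

Variable dimension algorithms can leave their starting point along $n+1$ rays [9], $2n$ rays [10], $2^n$ rays [17] or $3^n-1$ rays [8]. Each follows the stationary points on an expanding polytope with that number of vertices [11]. Van der Laan and Talman [12] projected on $C$ the path of the $2n$-ray algorithm for $g$. They found that the projection is the path of stationary points of $f$ on the intersection of $C$ with the expanding polytope, and that it can be followed in fewer steps. In their example five steps are reduced to two. They concluded that the other algorithms can be modified in the same way, and singled out the $2^n$-ray algorithm as promising.

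In this paper we determine how far these findings extend. For the $2n$-ray algorithm we find the largest possible saving, which is slightly less than a factor $2(n-k)+1$ after a restart on a $k$-dimensional face. For every other expanding polytope, and $n\ge4$, we construct strictly convex quadratic problems on which the modification saves exponentially many steps, and others on which it loses exponentially many. So the $2n$-ray algorithm, with arbitrary lengths of its rays, is the only one whose two versions are polynomially related for all starting points.

Exponentially long paths for a single method are well known. They were given by Murty [14] and Fathi [5] for linear complementarity problems, by Gärtner, Jaggi and Maria [6] for support vector machines, and by Mairal and Yu [13] for the expanding $\ell_1$-ball. We use an example of the Murty–Fathi type as a component. These results do not compare two formulations of one problem. The difficulty here is to make one path long while the other stays short, knowing only that the polytope is not of a special shape.

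Section 2 describes the two versions and how their steps are counted. The $2n$-ray algorithm is treated in Section 3 and the other algorithms in Section 4. Section 5 discusses the scope of the results. The appendix shows that for $n\ge3$ and feasible starting points, weighted $\ell_r$-balls are the only convex expanding sets for which the first path always projects into the second.

## 2. The two versions of a variable dimension algorithm

The $j$th unit vector is denoted by $e(j)$, the vector of ones by $e$, and the normal cone of $C$ at $x$ by $N_C(x)$. Let $D$ be a polytope with the origin in its interior, and let $\gamma(x)=\min\{t\ge0\mid x\in tD\}$. Then $\gamma(x)$ is the maximum of $u^Tx$ over the suitably scaled *facet normals* $u$ of $D$. The subdifferential $\partial\gamma(x)$ is the convex hull of the normals attaining this maximum. By the *cones of $D$* we mean $\{0\}$ and the cones spanned by the proper faces of $D$.

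We call $D$ an *octahedron* if its vertices lie on the coordinate axes, and a *box* if it is a product of intervals. These two cases give the $2n$-ray and the $2^n$-ray algorithm.

Let $w\in R^n$ and $v=p(w)$. The *zero point algorithm* starts in $w$ and follows pairs $(z,\alpha)$, $\alpha\ge0$, satisfying

**Condition Z.** $\quad-g(z)\in\alpha\,\partial\gamma(z-w)$.

The *modified algorithm* starts in $v$ and follows pairs $(x,\alpha)$, $x\in C$, $\alpha\ge0$, satisfying

**Condition M.** $\quad-f(x)\in\alpha\,\partial\gamma(x-v)+N_C(x)$.

Condition Z holds for some $\alpha$ if and only if $z$ is a stationary point of $g$ on $w+tD$ with $t=\gamma(z-w)$. Likewise Condition M says that $x$ is a stationary point of $f$ on $C\cap(v+tD)$ with $t=\gamma(x-v)$. When $\gamma$ is the $\ell_1$-norm, these are Conditions N and P of [12]. Each path begins with a half-line on which only $\alpha$ varies, and ends when $\alpha=0$.

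In a simplicial algorithm $f$ is replaced by its piecewise linear approximation $F$ on a triangulation of $C$ that refines the cones of $D$ placed at $v$. For affine $f$ no triangulation is needed, and the faces of $C$ can take the place of the simplices.

**Definition 2.1.** A *step* is a maximal open line segment of the path along which $x$ (or $p(z)$) stays in the relative interior of one simplex, and $x-v$ (or $z-w$) stays in the relative interior of one cone of $D$. The initial half-line counts as a step. The numbers of steps of the two algorithms are denoted by $S_M$ and $S_Z$.

This is the count of pivot steps used in [12], where the zero point algorithm is allowed to merge simplices outside $C$. A path is nondegenerate if exactly one of the defining inequalities becomes binding at the end of each step.

Observe that $z-g(z)=x-f(x)$ for $x=p(z)$. Observe also that the components $p_j$ are nondecreasing, and therefore commute with taking the median of three numbers.

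**Lemma 2.2.** *Let $B$ be a box. Then $p$ maps the stationary points of $g$ on $B$ one-to-one onto the stationary points of $f$ on $p(B)$. The inverse sends $x$ to the projection of $x-f(x)$ on $B$.*

**Proof.** Let $p_B$ be the projection on $B$. A point $z$ is stationary if and only if $z=p_B(x-f(x))$ with $x=p(z)$. By the remark on medians, $p\circ p_B$ is the projection on $p(B)$. This gives both directions. □

If $D$ is a box and $w\in C$, then $p(w+tD)=C\cap(w+tD)$. So for a feasible starting point, Conditions Z and M describe the same points of $C$.

The next lemma allows us to prove that a path is long merely by exhibiting solutions. The monotonicity of $g$ used in its proof is of the kind studied by Zhao and Li [19].

**Lemma 2.3.** *Let $f$ be affine with a symmetric positive definite matrix $H$. Then the path of the modified algorithm passes through every $x$ satisfying Condition M for some $\alpha$. The corresponding statement for Condition Z holds if $D$ is a box, or if the eigenvalues of $H$ are at most one.*

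**Proof.** Since $f$ is strongly monotone, it has exactly one stationary point on $C\cap(v+tD)$ for each $t$. For $t\ge t^*=\gamma(x^*-v)$ this point is the solution $x^*$ of the problem. Along a path from $v$ to $x^*$, the function $\gamma(x-v)$ takes all values in $[0,t^*]$. Hence the path contains all these stationary points.

The same argument applies to Condition Z once uniqueness is known. For a box $D$, uniqueness follows from Lemma 2.2. Otherwise write $z=x+\mu$ with $x=p(z)$. For the differences between two points we have $\Delta x^T\Delta\mu\ge0$, and therefore

$$\Delta z^T\Delta g\ge\Delta x^TH\Delta x+\Delta\mu^TH\Delta x+\|\Delta\mu\|^2\ge\tfrac12\Delta x^TH\Delta x+\tfrac12\|\Delta\mu\|^2 .$$

So $g$ is strongly monotone. □

## 3. The saving for the $2n$-ray algorithm

In this section $D$ is an octahedron, so that $\gamma(x)=\sum_j\max\{c_jx_j,-c'_jx_j\}$ with positive $c_j$ and $c'_j$. We first recover the correspondence of [12] in a form suited to counting. Put $\xi=x-F(x)$. Condition Z says that $x=p(z)$ and

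$$z_j=\operatorname{med}\{\xi_j-\alpha c_j,\ w_j,\ \xi_j+\alpha c'_j\},\qquad j=1,\dots,n.\tag{3.1}$$

Condition M says that $x$ minimizes $\frac12\|y-\xi\|^2+\alpha\gamma(y-v)$ over $y\in C$. By separability, this means that $x$ is the projection on $C$ of the point given by (3.1) with $v$ in place of $w$. Since $p(v)=p(w)$ and $p_j$ commutes with the median, this replacement does not affect the projection. Hence $(z,\alpha)\mapsto(p(z),\alpha)$ is a homeomorphism between the two solution sets, and (3.1) gives its inverse.

**Theorem 3.1.** *Let $D$ be an octahedron, let $v$ lie in the relative interior of a $k$-dimensional face of $C$, and let the paths be nondegenerate. Then*

$$S_M\le S_Z\le S_M+(n-k)(2S_M-1).\tag{3.2}$$

*For all $1\le k<n$ and $S\ge k+1$, there is a problem for the simplicial $2n$-ray algorithm of [12] with $S_M=S$ and equality on the right. In this problem $f$ is the gradient of a polynomial that is strictly convex on $C$.*

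**Proof.** A step of the modified algorithm ends when the simplex carrying $x$ changes. The zero point algorithm then also ends a step, so $S_M\le S_Z$.

Additional steps arise only when some $z_j-w_j$ changes sign. For the $k$ indices with $a_j<v_j<b_j$, this sign is that of $x_j-v_j$, which is constant during a step of the modified algorithm. For each of the other indices, (3.1) shows that it is determined by the signs of

$$\xi_j-w_j-\alpha c_j\qquad\text{and}\qquad\xi_j-w_j+\alpha c'_j .$$

Both functions are affine along a step, so together they divide it at no more than two points. On the initial half-line $\xi$ is constant and $\alpha>0$, so there is at most one such point. This proves (3.2).

For the example let $\gamma$ be the $\ell_1$-norm, $C=[-S,S]^k\times[-\varepsilon,0]^{n-k}$ and $v=0$. We use the $K'$-triangulation [16], with grid size $1$ in the first $k$ coordinates and $\varepsilon$ in the others. Choose $1>\theta_1>\dots>\theta_k>0$, and put $x^*_1=S-k-1+\theta_1$ and $x^*_i=\theta_i$ for $2\le i\le k$. Let $f=\nabla\varphi$, where

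$$\varphi(x)=\tfrac12\sum_{i\le k}(x_i-x^*_i)^2+\sum_{j>k}\bigl(x_j\psi_j(x_1,\dots,x_k)+\tfrac12Lx_j^2\bigr)$$

and the polynomials $\psi_j$ are still to be chosen. Consider the curve

$$x_i=\max\{x^*_i-\alpha,0\}\quad(i\le k),\qquad x_j=0\quad(j>k).$$

It satisfies Condition M provided that $F_j<0$ along it for all $j>k$. It passes through the vertex $v$, then through $S-k$ edges, and then through one simplex of each dimension $2,\dots,k$. So it has $S$ steps.

Let $x^0=v,x^1,\dots,x^{S-1}$ be the end points of these steps. Each step introduces a new vertex, which has a positive weight at the end point of that step. By interpolation at the vertices, the values $F_j(x^i)$ can therefore be prescribed at will. Take distinct numbers $L_j>x^*_1$ and integers $w_j>L_j$ for $j>k$, put $w_i=0$ for $i\le k$, and prescribe

$$F_j(x^i)=-w_j+(-1)^iL_j .$$

Then $F_j<0$ along the curve. On the initial half-line, $\alpha$ passes $|\xi_j-w_j|=L_j$ once. In each later step $\alpha<L_j$, while $\xi_j-w_j$ moves linearly from $\pm L_j$ to $\mp L_j$. So it crosses both $\alpha$ and $-\alpha$. Crossings for different $j$ do not coincide, because $(\xi_j-w_j)/L_j$ is independent of $j$ and $\alpha>0$. This gives equality in (3.2).

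Finally, for large $L$ the Hessian of $\varphi$ is positive definite on the face where $x_j=0$ for all $j>k$. It is then positive definite on $C$ if $1/\varepsilon$ is a large enough integer. □

For $n=2$, $k=1$ and $S_M=2$ the bound is $5$. So the example in [12, Fig. 1] is extremal.

## 4. The other algorithms

The construction uses three lemmas. The first is a version of the examples of Murty [14] and Fathi [5]. We include a proof because we need its precise form.

**Lemma 4.1.** *For every $r\ge1$ there are a symmetric positive definite $r\times r$ matrix $Q$, positive vectors $q$ and $h$, and $2^r$ closed intervals of positive length in $(0,1)$ with the following property. For $s$ in these intervals, the solution $m(s)$ of*

$$m\ge0,\qquad q-sh+Qm\ge0,\qquad m^T(q-sh+Qm)=0\tag{4.1}$$

*is strictly complementary. Its support is constant on each interval and differs between intervals.*

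**Proof.** Put $y_0=s$, $m_j=\max\{y_{j-1}-\frac12,0\}$ and $y_j=2y_{j-1}-4m_j$. The $y_j$ are the iterates of $s$ under the tent map, and

$$m_j+\tfrac12-y_{j-1}=\tfrac12-2^{j-1}s+m_j+\sum_{i<j}2^{j-i+1}m_i .$$

So $m$ solves a problem of the form (4.1) with $q_j=\frac12$, $h_j=2^{j-1}$ and a unit lower triangular matrix $L$. At the $2^r$ odd multiples of $2^{-r-1}$ in $(0,1)$, none of $y_0,\dots,y_{r-1}$ equals $\frac12$, and the sign patterns of these numbers minus $\frac12$ are all different. The solutions are therefore strictly complementary, with different supports. They survive small changes of $L$ and $s$, since all principal submatrices of $L$ are nonsingular.

Let $\Lambda=\operatorname{diag}(\varepsilon,\dots,\varepsilon^r)$ and $Q=\Lambda L+L^T\Lambda-\Lambda$. As $\varepsilon\to0$ we have $\Lambda^{-1}Q\to L$ and $\Lambda^{-1/2}Q\Lambda^{-1/2}\to I$. Hence $Q$, $\Lambda q$ and $\Lambda h$ have the required properties for small $\varepsilon$. □

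The second lemma finds a place on $D$ where the two paths can be separated.

**Lemma 4.2.** *Let $n\ge3$ and let $D$ be neither an octahedron nor a box. After renumbering the coordinates, $D$ has two adjacent facets with normals $u$ and $u'$ such that $u_3\ne u'_3$ and $u,u',e(3),\dots,e(n)$ is a basis of $R^n$.*

**Proof.** It suffices to find adjacent facets and an index $i$ such that $u_i\ne u'_i$ and $u,u',e(i)$ are linearly independent. Suppose there are none.

Normals of adjacent facets are the end points of an edge of the polar polytope $P$. They are linearly independent, since $0$ is interior to $P$. So $e(i)$ lies in their span whenever $u_i\ne u_i'$. Consequently every edge of $P$ is parallel to an axis or lies in a two-dimensional coordinate plane.

Let $u$ be a vertex of $P$ with at least two nonzero components, and suppose that $u_i=0$. The $i$th coordinate increases along some edge at $u$ and decreases along another. Neither edge lies in a coordinate plane, so their directions are $e(i)$ and $-e(i)$. This is impossible at a vertex. Hence $u$ has no zero component. All edges at $u$ are then parallel to axes, and its neighbours again have at least two nonzero components.

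The graph of $P$ is connected. So either all vertices of $P$ lie on the axes, or all its edges are parallel to axes. In the first case $D$ is a box. In the second case $P$ is a box and $D$ is an octahedron. □

The third lemma will remove a degeneracy at the starting point at the cost of only $n-1$ steps. We say that a vector $R$ *exposes* a face of a cone if $\langle R,\cdot\rangle\le0$ on the cone, with equality exactly on that face.

**Lemma 4.3.** *Let $K$ be a pointed polyhedral cone in a $k$-dimensional Euclidean space. Let $c$ be an interior point of $K$ with $\langle c,x\rangle>0$ for all nonzero $x\in K$. Then there are a vector $\bar x$, faces $K_0\subset\dots\subset K_k=K$ with $\dim K_i=i$, and numbers $-\infty=t_0<t_1<\dots<t_{k+1}=\infty$, such that the projection $X(t)$ of $\bar x+tc$ on $K$ satisfies:*

(i) *$X(t)$ is in the relative interior of $K_i$ for $t_i<t\le t_{i+1}$;*

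(ii) *$R(t)=\bar x+tc-X(t)$ exposes $K_i$ for $t_i\le t<t_{i+1}$.*

**Proof.** For $k=1$ take $\bar x=0$ and $t_1=0$. For $k>1$, let $c'$ be a boundary point of $K$ nearest to $c$. Every supporting hyperplane at $c'$ is tangent to the ball around $c$ through $c'$. Hence $c'$ lies in the relative interior of a facet $K'$, and $c'-c$ exposes $K'$.

Since $\langle c',x\rangle=\langle c,x\rangle$ on $K'$, the induction hypothesis applies to $K'$ and $c'$. It gives $\bar x'$, $X'$, $R'$ and $t_1,\dots,t_{k-1}$. Take $t_k>t_{k-1}$ and $\bar x=\bar x'+t_k(c'-c)$. Then

$$\bar x+tc=X'(t)+R(t),\qquad\text{where }R(t)=R'(t)+(t_k-t)(c'-c).$$

On $K'$ the functionals $R(t)$ and $R'(t)$ agree. For $t<t_k$ it therefore suffices to show that $\langle R(t),y\rangle<0$ for each of the finitely many generators $y$ of $K$ outside $K'$.

For $t_{k-1}\le t<t_k$ this holds because $R'(t)=0$. On the compact interval $[t_1,t_{k-1}]$ it holds if $t_k$ is large enough. For $t\le t_1$ we have $R(t)=\bar x+tc$, so $\langle R(t),y\rangle\le\langle R(t_1),y\rangle<0$.

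Finally, for $t\ge t_k$ the point $\bar x+tc=X'(t_k)+(t-t_k)c$ lies in $K$, and it lies in the interior if $t>t_k$. □

**Theorem 4.4.** *Let $n\ge4$, and let $D$ be any polytope with the origin in its interior that is not an octahedron. Choose either the zero point algorithm or the modified algorithm. Then there are a bounded box $C$, a starting point $w$ and a strictly convex quadratic function with gradient $f$, such that without a triangulation*

(i) *the chosen algorithm follows a nondegenerate path of at most $n+2$ steps;*

(ii) *the other algorithm makes a step in each of at least $2^{n-3}$ different faces of $C$.*

*If $D$ is not a box, $w$ can be taken in the interior of $C$.*

**Proof.** Parts 1–4 treat the case that $D$ is not a box, with $w=v=0$. The short path will run just beside a wall between two cones of $D$. Once a bound becomes active, one of the points $x$ and $z$ drifts towards the wall and the other away from it. Meeting the wall sets off problem (4.1). Part 5 treats boxes.

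*1. The problem.* Take $u$ and $u'$ from Lemma 4.2 and put $\nu=u'-u$. Let

$$K=\{x\mid\gamma(x)=u^Tx\},\qquad W=\{x\in K\mid\nu^Tx=0\}.$$

The wall $W$ has dimension $n-1$, and $\nu$ is not parallel to any $e(j)$ with $j\ge3$. So the relative interior of $W$ contains a point $d$ with $u^Td=1$ and $d_j\ne0$ for all $j\ge3$. Define $d'$ by $u^Td'=1$, $\nu^Td'=0$ and $d'_j=0$ for $j\ge3$.

Choose $\theta\in(0,\frac14)$ so small that, with $\kappa=1-4\theta$, the segment

$$\Sigma=\{\kappa d+\tau d'\mid0\le\tau\le2\theta\}$$

lies in the relative interior of $W$. On an open neighbourhood $U$ of $\Sigma$, only the normals $u$ and $u'$ can attain the maximum defining $\gamma$.

The box $C$ has the bounds $x_j/d_j\le\kappa$ for $j\ge3$. Its other bounds are so far away that they play no role below.

Take $Q,q,h$ from Lemma 4.1 with $r=n-3$, indexed by $4,\dots,n$. For small positive $\varepsilon$ and $\sigma$, put

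$$\rho=\frac{\varepsilon\nu_3}{2d_3},\qquad\delta=\frac{|\rho|\theta}{1-3\theta},\qquad\omega_j=1-\frac{\sigma q_j}{\kappa}.$$

Then $0<\delta<|\rho|$. Interchanging $u$ and $u'$ reverses the sign of $\rho$, so this sign is ours to choose. By Lemma 4.2 the linear forms

$$\lambda=u^Tx,\quad\tau=\lambda-\frac{x_3}{d_3},\quad s=-\nu^Tx-\delta\lambda-\rho\tau,\quad\zeta_j=\frac{x_j}{d_j}-\omega_j\frac{x_3}{d_3}\quad(j\ge4)$$

are coordinates on $R^n$, also when $\varepsilon=\sigma=0$. Define $f=\varepsilon\nabla\varphi$, where

$$\varphi=\tfrac12\bigl[(\lambda-1)^2+\tau^2+s^2+(\zeta-sh)^TQ^{-1}(\zeta-sh)\bigr].\tag{4.2}$$

The Hessian $H$ of $\varphi$ is positive definite and stays bounded as $\varepsilon,\sigma\to0$. So Lemma 2.3 applies to both algorithms when $\varepsilon$ is small. We fix $\varepsilon$ first and $\sigma$ afterwards.

We look for solutions of

$$-f(x)=\varepsilon(\alpha u+\beta\nu)+\mu,\qquad\mu=\varepsilon\sum_{j\ge3}m_je(j)/d_j,$$

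and put $z=x+\mu$. Here $\varepsilon\alpha$ is the multiplier of Conditions Z and M. Write $m=(m_4,\dots,m_n)^T$ and $\bar m=m_3+\sum_{j\ge4}\omega_jm_j$. Comparing coefficients in the new coordinates gives

$$1-\lambda=\alpha-\delta\beta+\bar m,\qquad\tau=\rho\beta+\bar m,\qquad\zeta=sh-Qm,\qquad\beta=s+h^Tm.\tag{4.3}$$

*2. The short path.* For $0\le\lambda\le1-2\theta$, system (4.3) has the solution

$$s=\beta=0,\quad\zeta=m=0,\quad m_3=\tau=\max\{\lambda-\kappa,0\},\quad\alpha=1-\lambda-\tau.$$

Along this curve $x_3/d_3=\min\{\lambda,\kappa\}$, and the other bounds hold strictly. Hence $\mu\in N_C(x)$ and $p(z)=x$. The curve consists of two segments, and $\alpha=0$ at its end. Moreover,

$$\nu^Tx=-\delta\lambda-\rho\tau,\qquad\nu^Tz=-\delta\lambda+\rho\tau.\tag{4.4}$$

As $\varepsilon,\sigma\to0$, the second segment tends to $\Sigma$, both for $x$ and for $z$. So we may assume that it lies in $U$. The first segment joins the origin to a point of $U$ with $\nu^Tx<0$, and therefore runs through the interior of $K$.

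If $\rho>0$, then (4.4) shows that $x$ stays in the interior of $K$, so the curve satisfies Condition M. If $\rho<0$, then $z$ stays in the interior of $K$, so the curve satisfies Condition Z. We choose the sign of $\rho$ so that this curve is the path of the chosen algorithm.

*3. The long path.* Put $y=z$ if $\rho>0$ and $y=x$ if $\rho<0$. Let $s'$ lie in one of the intervals of Lemma 4.1, and set

$$s=\sigma s',\quad m=\sigma m(s'),\quad\zeta=sh-Qm,\quad\beta=s+h^Tm,\quad\tau=\lambda-\kappa.$$

Then $x_3/d_3=\kappa$, so the $j$th bound reads $\zeta_j\le\sigma q_j$ for $j\ge4$. By (4.1) these bounds hold, with equality exactly on the support of $m$.

The first two equations of (4.3) give $m_3$ and $\alpha$ in terms of $\lambda$. We determine $\lambda$ by requiring $\nu^Ty=0$. Since $s$, $m$ and $\beta$ are $O(\sigma)$, this equation is

$$(|\rho|-\delta)\lambda-|\rho|\kappa=O(\sigma).$$

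It follows that

$$\lambda=1-3\theta+O(\sigma),\qquad m_3=\theta+O(\sigma),\qquad\alpha=2\theta+O(\sigma).$$

For small $\sigma$ we thus have $m_3>0$, $0<\beta<\alpha$ and $y\in U\cap W$. Therefore $\mu\in N_C(x)$ and $\alpha u+\beta\nu\in\alpha\,\partial\gamma(y)$.

So these points satisfy the condition of the other algorithm, and by Lemma 2.3 they lie on its path. As $s'$ runs through the intervals, $x$ describes line segments in the relative interiors of $2^{n-3}$ different faces of $C$.

*4. The start.* The short path leaves the origin directly into the interior of $K$, which is degenerate. Let $c=H^{-1}u$ be the minimizer of $\varphi$. It lies on the extension of the first segment, and hence in the interior of $K$. For the inner product $\langle x,x'\rangle=x^THx'$ we have $\langle c,x\rangle=\gamma(x)$ on $K$. So Lemma 4.3 applies.

Replace $f(x)$ by $f(x-\eta\bar x)$, with $\eta>0$ small. At $x=\eta X(t)$ the new function satisfies

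$$-f(x)=\varepsilon\bigl((1-\eta t)u+\eta HR(t)\bigr).$$

For $t_1\le t\le t_n$ and small $\eta$, this functional attains its maximum over $D$ exactly at the boundary points of $D$ lying in the face of $K$ exposed by $R(t)$. That face contains $x$, and $x$ is interior to $C$. For $t\ge t_n$ we have $R(t)=0$. Hence both conditions hold, and the path makes one step in each of $K_0,\dots,K_n$. By (i) and (ii) of Lemma 4.3 these steps are nondegenerate. The last of them lies on the line of the former first segment, translated by $\eta\bar x$.

Equations (4.3) remain valid with the coordinates evaluated at $x-\eta\bar x$, while the bounds and the wall move by $O(\eta)$. The second segment of part 2 and the segments of part 3 solve nonsingular linear systems with parameter $\lambda$ and $s'$, respectively. All other requirements on them hold strictly, except $m_3\ge0$ and $\alpha\ge0$, which mark the two ends of the second segment. So these segments persist for small $\eta$. The short path now has $n+2$ steps, which completes this case.

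*5. Boxes.* Let $D=\{x\mid-l\le x\le d\}$ with $l,d>0$. Let $C$ have the bounds $x_j\ge0$ for $j\ge2$, with its other bounds far away. Take $w=-3d_2e(2)$, so that $v=0$.

Write $\xi_i=x_i/d_i$ for $i=1,2$ and $m=(x_3,\dots,x_n)^T$. Take $Q,q,h$ from Lemma 4.1 with $r=n-2$, indexed by $3,\dots,n$. Let $f=\nabla\varphi$, where

$$\varphi=\tfrac12(\xi_1-2)^2+\tfrac12(\xi_2-1)^2+\tfrac12m^TQm+(\sigma q-sh)^Tm,\qquad s=\pm\delta(\xi_1-2\xi_2).$$

We fix $\delta>0$ small, so that in particular $\varphi$ is strictly convex, and then take $\sigma>0$ small.

The modified algorithm minimizes $\varphi$ on $C\cap tD$. By Lemma 2.2, the projected zero point path minimizes $\varphi$ on the same set with the bound $\xi_2\le t$ replaced by $\xi_2\le\max\{t-3,0\}$. If $m$ is kept at zero, the two curves in $(\xi_1,\xi_2)$ are

$$(t,\min\{t,1\}),\quad0\le t\le2,\qquad\text{and}\qquad(\min\{t,2\},\max\{t-3,0\}),\quad0\le t\le4.$$

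The form $\xi_1-2\xi_2$ is nonpositive on the first curve and nonnegative on the second. Choose the sign so that $s\le0$ on the curve of the chosen algorithm. Along that curve $f_j=\sigma q_j+|s|h_j>0$ for $j\ge3$, so $m=0$ is indeed optimal.

If the chosen algorithm is the modified one, it takes three steps. If it is the zero point algorithm, then by Lemma 2.2 we have $z_j=\max\{-tl_j,-f_j\}$ for $j\ge3$. Here $|s|=\delta t$ for $t\le2$ and $|s|\le2\delta$ afterwards. So the two terms in the maximum change order only at

$$t=\sigma q_j/(l_j-\delta h_j)<2.$$

A slight change of $q$ makes these $n-2$ values distinct. The only other break points are $t=2$ and $t=3$. This gives $n+2$ steps.

On the other curve $s=\delta t$ for $t\le1$. For $s'$ in the intervals of Lemma 4.1, take the point of that curve with $t=\sigma s'/\delta$, and replace $m=0$ by $m=\sigma m(s')$. For small $\delta$ we have $m_j<td_j$. For small $\sigma$ the derivatives of $\varphi$ with respect to $\xi_1$ and $\xi_2$ are negative, and both variables are at their upper bounds. Together with (4.1), these are the optimality conditions. By Lemma 2.3, the other algorithm makes a step in each of $2^{n-2}$ faces of $C$. □

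For the familiar systems of rays the gap remains when a standard triangulation is used. The simplex with vertices $e(1),\dots,e(n),-e$ gives an $(n+1)$-ray algorithm on Freudenthal's $K$-triangulation. The unit balls of $\|x\|_1+\|x\|_\infty$ and $\|x\|_\infty$ give a $(3^n-1)$-ray and a $2^n$-ray algorithm on the $K'$-triangulation.

**Corollary 4.5.** *For these three polytopes and $n\ge4$, the problems of Theorem 4.4 and a uniform grid can be chosen so that the chosen simplicial algorithm takes $O(n^4)$ steps and the other at least $2^{n-3}$.*

**Proof.** Since $f$ is affine, $F=f$, and the triangulation only subdivides the steps. For the cube, use grid size $1$. In the other two cases, part 1 of the proof applies with $\theta=\frac1{16}$, $d'=e(2)$ and the following data.

| $D$ | $u$ | $u'$ | $d$ | grid size |
|---|---|---|---|---|
| simplex | $e-(n+1)e(1)$ | $e-(n+1)e(3)$ | $\frac{(-1,1,-1,1,1,\dots,1)}{2n-3}$ | $\frac1{8n-12}$ |
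| $(3^n-1)$-ray | $e+e(1)$ | $e+e(3)$ | $\frac{(n,1,n,1,1,\dots,1)}{4n-2}$ | $\frac1{16n-8}$ |

The bounds $\kappa d_j$ lie on the grid. The facets of the simplices lie in hyperplanes on which some $x_i$ or $x_i\pm x_j$ is a multiple of the grid size. Each of the at most $n+1$ segments of the short path has length $O(1)$ in the maximum norm, and so crosses $O(n^3)$ of these hyperplanes. □

## 5. Concluding remarks

Theorems 3.1 and 4.4 cover all expanding polytopes when $n\ge4$. For an octahedron the modification never loses, and it gains at most a factor $2(n-k)+1$. Both versions then visit the same simplices of $C$, so that they need the same values of $f$. For a box the two versions describe the same points of $C$ when the start is feasible. However, replacing an infeasible starting point by its projection can gain or lose exponentially many steps. For every other polytope both effects occur already from an interior starting point.

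We have taken the modified algorithm to be the one that intersects the expanding set with $C$, as in [12, Section 5]. One could instead define it, for any $D$, as the projection of the zero point path. Theorem 4.4 shows that these two descriptions, which agree for the $2n$-ray algorithm, give different methods for every other polytope.

The examples are worst cases, and their matrices are badly conditioned. They say nothing about typical behaviour, and we do not claim that the base $2$ in Theorem 4.4 is best possible.

## Appendix. Expanding sets that are not polytopes

Conditions Z and M make sense for any compact convex set $D$ with the origin in its interior. One may ask for which of these sets the projection argument works. For $f(x)=x-c$ this asks when clipping a nearest point of $tD$ to the box gives a nearest point of some $C\cap t'D$. Related questions on composing proximal maps were studied by Yu [18], and the $\ell_1$-ball with bounds by Das Gupta, Kumar and Xiao [3]. The last part of the proof below is the argument of Bohnenblust [1].

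**Theorem A.1.** *For $n\ge3$ the following statements are equivalent.*

(i) *For all $C$, all $w\in C$ and all $f$, if $z$ satisfies Condition Z for some $\alpha$, then $p(z)$ satisfies Condition M for some $\alpha$.*

(ii) *Statement (i) holds for $w=0$ in the interior of $C$ and the functions $f(x)=x-c$.*

(iii) *For some $1\le r\le\infty$, $\gamma(x)$ is the $\ell_r$-norm of $(\gamma(x_1e(1)),\dots,\gamma(x_ne(n)))$.*

**Proof.** Assume (iii). For $r=\infty$, statement (i) follows from Lemma 2.2. For $r<\infty$, the function $\psi=\gamma^r$ is convex and separable. If $z\ne w$, Condition Z gives $-g(z)\in\alpha'\partial\psi(z-w)$ for some $\alpha'\ge0$. Put $x=p(z)$. Subgradients of a convex function of one variable are nondecreasing, so $-f(x)\in\alpha'\partial\psi(x-w)+N_C(x)$. This implies Condition M. The case $z=w$ is trivial, and (i) clearly implies (ii).

Now assume (ii). Let $I$ be a pair of indices, and let $z_I$ be $z$ with all other components set to zero. We claim that for $u\in\partial\gamma(z)$,

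$$u^T(y-z_I)\le0\quad\text{for all $y$ supported on $I$ with }\gamma(y)\le\gamma(z_I).\tag{A.1}$$

We may assume $z_I\neq0$ and, by continuity, $\gamma(y)<\gamma(z_I)$. Take $c=z+u$, so that $g(z)=-u$ and $z$ satisfies Condition Z. Let $C$ have the bounds $\pm\varepsilon$ outside $I$ and distant bounds on $I$, and put $x=p(z)$. For small $\varepsilon$, the point $x+y-z_I$ lies in $C\cap\gamma(x)D$. Since $-f(x)$ agrees with $u$ on $I$, stationarity of $x$ gives (A.1).

Keep the components outside $I$ fixed, and move $z_I$ along a Lipschitz parametrization of a level curve of $\gamma(z_I)$. Consider a parameter value at which $z_I$ and $\gamma(z)$ are both differentiable, and fix $u\in\partial\gamma(z)$ there. At that value $u^Tz_I$ has a maximum by (A.1), and $\gamma(z)-u^Tz_I$ has a minimum. So the derivative of $\gamma(z)$ vanishes almost everywhere. It follows that *$\gamma(z)$ depends on $z_I$ only through $\gamma(z_I)$.*

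Call $\gamma(z_ie(i))$ the mass of component $i$. By what was just shown, a mass can be moved to a vacant coordinate, with either sign, without changing $\gamma(z)$. Since $n\ge3$, the value of $\gamma$ at a vector with at most two nonzero components therefore depends only on the unordered pair of masses $\sigma,\tau$. Denote it by $\sigma\oplus\tau$. In any vector, two components can be merged into one of mass $\sigma\oplus\tau$. Hence $\oplus$ is associative, and $\gamma(z)$ is the $\oplus$-sum of the masses of $z$.

The operation $\oplus$ is continuous, homogeneous and convex, with $\sigma\oplus0=\sigma$. Giving the second component both signs and using convexity shows that $\sigma\oplus\tau\ge\sigma$. So $\oplus$ is nondecreasing.

Let $A_i$ be the $\oplus$-sum of $i$ ones. Then $A_{ij}=A_iA_j$, the sequence is nondecreasing, and $1\le A_2\le2$. Hence $A_i=i^\beta$ for some $0\le\beta\le1$. If $\beta=0$, monotonicity gives $\sigma\oplus\tau=\max\{\sigma,\tau\}$. If $\beta>0$, then $i^\beta\oplus j^\beta=(i+j)^\beta$ for all positive integers $i$ and $j$. Homogeneity and continuity then give (iii) with $r=1/\beta$. □
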